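# The Exact Frontier of Pricing Experiments: Causal Error, Expected Regret and Tail Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who experiments with prices wants an accurate estimate of the price effect, a small expected loss of revenue, and a small chance of a large loss. For linear demand, Simchi-Levi and Wang (2023a) found how these three quantities scale with the horizon $T$, up to constants and, in the tail exponent, a factor $\log\log T$. We determine the trade-offs with their exact constants. Let $b$ be the price effect, $\sigma^2$ the noise level and $V$ the clairvoyant revenue. A single design with budget $S$ attains, to first order, squared error $\sigma^2|b|/S$ and expected regret $S+\sigma^2V/(4|b|S)$. Its regret exceeds $S+u$ with a probability whose exponent is $(2|b|S/\sigma^2)\,u/(V-u)$. We prove matching local minimax lower bounds, including in the regime of $\sqrt T$ regret. The guarantees of the design are non-asymptotic, hold for arbitrary context sequences, and have leading terms free of the dimension.

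## 1. Introduction

A firm that brings out a new product learns about demand by varying the price. Such an experiment is judged by the accuracy of the estimated price effect, the revenue lost on average, and the chance that a single run goes badly wrong.

Simchi-Levi and Wang (2023a), abbreviated SW, studied these three criteria together under linear demand. Their random shock design `RSD` has a parameter $\alpha\in(0,\frac14]$. It has squared error $O(T^{2\alpha-1})$ and expected regret $O(T^{1-2\alpha})$, and it incurs linear regret with probability $\exp(-\Omega(T^{1-2\alpha}/\log\log T))$. Their lower bounds show that these powers of $T$ are the right ones.

Rates leave two questions open. First, an unspecified constant in an exponent determines the risk only up to an arbitrary power. How small can the risk really be? Second, a conflict between inference and safety could hide in the constants. *At a given expected regret, is the most informative experiment also the safest?* We compute the best exponent, and we show that one design is optimal on both counts.

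### 1.1. Main results and contribution

We introduce the metered shock design (`MSD`). It perturbs prices until its own running estimate of the revenue spent on perturbations reaches a budget $S$. In the last column below, factors $1+o(1)$ are omitted.

| | SW | This paper |
|---|---|---|
| Minimax error × regret | $\Theta(1)$ | $\sigma^2\max\lvert b\rvert$ |
| Squared error | $O(T^{2\alpha-1})$ | $\sigma^2\lvert b\rvert/S$ |
| Expected regret | $O(T^{1-2\alpha})$ | $S+\sigma^2V/(4\lvert b\rvert S)$ |
| $-\log\mathbb P(\text{regret}\ge y)$ | $\widetilde\Theta(T^{1-2\alpha})$ for $y=cT$ | $\frac{2\lvert b\rvert S}{\sigma^2}\cdot\frac{y-S}{V-(y-S)}$ for linear and sublinear $y$ |
| Contexts in the upper bounds | i.i.d., full rank | arbitrary sequence |

**Between causal inference and expected revenue management.** Theorem 1 gives the exact constant in the lower bound of SW, with no restriction on the design. Theorem 2 gives the whole error–regret frontier for sublinear regret, and Theorem 3 attains it. The endpoint of the frontier is the local minimax regret $\sigma\sqrt{V/|b|}$.

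**Between expected revenue management and tail risk control.** Theorem 4 bounds the quantiles of the regret of `MSD`. Theorem 5 shows that no design with the same expected regret has a better exponent. This holds for thresholds $y\ge 2S$ at which the exponent diverges. For linear thresholds it requires an explicit alternative market to lie inside the parameter set, which is the case for $y=cT$ with $c$ small.

**Between causal inference and tail risk control.** The best error $e_*^2$ and the best tail are attained together. The exponent for losing a fraction $\ell$ of the clairvoyant revenue is $(2b^2/e_*^2)\,\ell/(1-\ell)$.

### 1.2. Literature review

**Pricing with unknown demand.** SW is the closest work, and our comparisons refer to its conference text. The abstract of the journal version also reports a confidence sequence and a central limit theorem. Lower bounds of order $\sqrt T$ go back to Broder and Rusmevichientong (2012), who used uninformative prices, and Keskin and Zeevi (2014), who used the van Trees inequality (Gill and Levit, 1995). We use both ideas. We obtain exact constants by perturbing the parameter in a direction that depends on the realized prices.

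Random price shocks as instruments are due to Nambiar et al. (2019). The sequence of pilot, local exploration and exploitation appears in Chai et al. (2024), who prove dimension-free regret rates. Xu and Wang (2024) combine perturbations with online optimization to handle adversarial contexts.

**Adaptive experimental design.** Trade-offs between regret and inference with finitely many arms are studied by Simchi-Levi and Wang (2023b), Qin and Russo (2024) and Lin et al. (2026). The preprint arXiv:2612.11287 obtains sharp regret constants for quadratic losses when the information in a round is proportional to the variance of an injected probe. In our model, non-random price changes are informative too, and the lower bounds must account for them.

**Tail risk.** Fan and Glynn (2021) used a change of measure to bound regret tails from below. Simchi-Levi et al. (2023) found the order of the optimal exponent at general thresholds for multi-armed bandits. Gupta et al. (2026) found the exact exponent of linear regret for two Gaussian arms under slowly varying budgets. We know of no earlier exact exponent for pricing.

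**Estimation tools.** Our tracking routine is an online Newton step (Hazan et al., 2007) with the projection of Luo et al. (2016). Subtracting a demand forecast follows Robinson (1988). Our stopping rule is a form of inverse sampling (Haldane, 1945).

## 2. Formulation

In period $t\le T$ the seller sees a context $x_t\in\{1\}\times[0,1]^{d-1}$ and posts a price $p_t\in[\underline p,\overline p]$, where $0<\underline p<\overline p$. The demand is
$$D_t=\theta^\top x_t+bp_t+\varepsilon_t .$$
The noises are i.i.d., centered, $\sigma^2$-sub-Gaussian and independent of the contexts. Write $\beta=-b$, $\nu=(\beta,\theta)$ and $w=\theta/(2\beta)$. The optimal price is $p_t^*=w^\top x_t$.

**Assumption 1.** The parameter $\nu$ lies in a compact convex set $\Theta$ with nonempty interior. On $\Theta$ we have $\beta\in[\underline\beta,\overline\beta]\subset(0,\infty)$, $\theta\in[-1,1]^d$, and $w^\top x\in[\underline p,\overline p]$ for every context $x$. The seller knows $\underline\beta$ and $\overline\beta$.

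**Assumption 2.** The contexts are i.i.d., and $M=\mathbb E[x_tx_t^\top]$ is positive definite.

Let $\mathcal E_0$ be the class of instances satisfying both assumptions. Asymptotic statements use both, with $d$ fixed. For lower bounds we fix any one context law, take $N(0,\sigma^2)$ noise, and identify an instance with $\nu$. Theorems 3 and 4 use only Assumption 1. They hold for every deterministic context sequence, and hence conditionally on random contexts. A design may be randomized and may depend on $T$.

**Causality.** An estimator $\hat\beta=-\hat b\in[\underline\beta,\overline\beta]$ has error $e_\nu^2=\mathbb E_\nu(\hat\beta-\beta)^2$.

**Revenue.** The pseudo-regret, the realized regret and the expected regret are
$$\tilde R=\beta\sum_t(p_t-p_t^*)^2,\qquad R=\tilde R+\sum_t(p_t^*-p_t)\varepsilon_t,\qquad \mathcal R_\nu=\mathbb E_\nu R=\mathbb E_\nu\tilde R .$$
The clairvoyant revenue is $V=\beta\sum_t(p_t^*)^2$. Under Assumption 2 its mean is $\bar V_\nu=T\beta\,w^\top Mw$.

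**Risk.** We measure risk by $\mathbb P_\nu(R\ge y)$, where $y$ may depend on $T$.

We use the following standard consequence of Ville's inequality. If martingale differences $\zeta_t$ are conditionally $s_t^2$-sub-Gaussian with $s_t$ predictable, then for $\lambda,z>0$,
$$\mathbb P\Big(\exists n:\ \sum_{t\le n}\zeta_t\ge\frac\lambda2\sum_{t\le n}s_t^2+\frac z\lambda\Big)\le e^{-z}.\tag{1}$$
In particular, the sum reaches $a$ while $\sum s_t^2\le v$ with probability at most $e^{-a^2/(2v)}$. Also, for every design and $\eta>0$,
$$\mathbb P_\nu\Big(|R-\tilde R|>\eta\tilde R+\frac{\sigma^2z}{2\beta\eta}\Big)\le2e^{-z}.\tag{2}$$

## 3. Between Causal Inference and Expected Revenue Management

### 3.1. Two lower bounds

**Theorem 1.** *For every nonempty open set $\mathcal U\subset\Theta$,*
$$\liminf_{T\to\infty}\ \inf_{\pi,\hat\beta}\ \sup_{\nu\in\mathcal U}\ \frac{e_\nu^2\,\mathcal R_\nu}{\sigma^2\beta}\ \ge\ 1 .$$

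*Proof.* Take an arc $\nu(\beta)=(\beta,\sqrt{\beta/\beta_0}\,\theta_0)$, $\beta\in[\beta_0,\beta_0+4a]$, inside $\mathcal U$. Along it $d\theta/d\beta=w$. The score is therefore $\sigma^{-2}\sum_t(p_t^*-p_t)\varepsilon_t$, and its variance is $\mathcal R_\nu/(\sigma^2\beta)$. For any bounded statistic $f$, the Cramér–Rao inequality gives
$$\Big|\frac{d}{d\beta}\mathbb E_\nu f\Big|^2\le \operatorname{Var}_\nu(f)\,\frac{\mathcal R_\nu}{\sigma^2\beta}.\tag{3}$$

Suppose that for some $\eta\in(0,1)$ and infinitely many $T$, a design and estimator have $e_\nu^2\mathcal R_\nu\le(1-\eta)^2\sigma^2\beta$ on the whole arc. By (3), the bias $\mathbb E_\nu\hat\beta-\beta$ has derivative at most $-\eta$. Its absolute value is then at least $\eta a$ throughout the first or the last quarter of the arc. On that quarter, $\mathcal R_\nu\le\sigma^2\overline\beta/(\eta a)^2$.

Now let $f=T^{-1}\sum_tp_t$. Bounded regret implies $\mathbb E_\nu(f-w^\top\mathbb Ex_1)^2=O(1/T)$ uniformly on the quarter. By (3), $\mathbb E_\nu f$ varies by $O(T^{-1/2})$ there, and hence so does $w^\top\mathbb Ex_1$. But $w^\top\mathbb Ex_1$ is a fixed positive multiple of $\beta^{-1/2}$, a contradiction. ∎

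When the regret is of order $\sqrt T$, part of it buys no information, and a stronger bound holds. Define
$$S_*(\nu)=\frac\sigma2\sqrt{\bar V_\nu/\beta},\qquad F_\nu(S)=S+\frac{S_*(\nu)^2}{S}.$$
For a sequence $S=S_T$ and an interior point $\nu_0$, let $\Pi(S,\nu_0)$ be the class of sequences of designs with
$$\lim_{\rho\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\|\nu-\nu_0\|\le\rho}\frac{\mathcal R_\nu}{F_{\nu_0}(S)}\le1 .$$
This class contains every design whose worst-case expected regret is at most $S$.

**Theorem 2.** *Let $\nu_0$ be an interior point of $\Theta$ and $\mathcal U$ any neighborhood of it.*

*(i) Every sequence of designs has $\sup_{\mathcal U}\mathcal R_\nu\ge(1-o(1))\,2S_*(\nu_0)$.*

*(ii) If $S_*(\nu_0)\le S=o(T)$ and $\pi\in\Pi(S,\nu_0)$, then every estimator has $\sup_{\mathcal U}e_\nu^2\ge(1-o(1))\,\sigma^2\beta_0/S$.*

We first set up notation that is used again in Section 4.3. Let $X$ be the $T\times d$ matrix of contexts, and let $P$ and $D$ be the vectors of prices and demands. Let $\hat w$ be the minimum-norm least-squares coefficient of $P$ on $X$. Put
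$$I=\|P-X\hat w\|^2,\qquad Y=X(\theta-2\beta\hat w),\qquad \xi=(1,\hat w).$$
By Pythagoras' theorem,
$$\tilde R=\beta I+\frac{\|Y\|^2}{4\beta}.\tag{4}$$

The history, including any random seeds, has density $\mathcal L_\nu=\exp(-\|D-X\theta+\beta P\|^2/(2\sigma^2))$ with respect to a measure that does not depend on $\nu$. Let $\partial$ denote differentiation in $\nu$ in the direction $\xi$, *with the history held fixed*. With $Z=\partial\log\mathcal L_\nu$,
$$\partial Z=-I/\sigma^2,\qquad \partial Y=-X\hat w.\tag{5}$$

Fix a small $\rho>0$. Choose a cube in $\Theta$ centered at $\nu_0$ on which $\|\nu-\nu_0\|\le\rho$ and $\|w-w_0\|\le\rho/2$. Let $q$ be the product density on this cube whose factors are rescaled copies of $(1-u^2)_+^4$. Write $\mathbb P_q$ and $\mathbb E_q$ for the joint law of $\nu\sim q$ and the history. The event
$$A=\{(1-\rho)M\preceq X^\top X/T\preceq(1+\rho)M,\ \ \|\hat w-w_0\|\le\rho\}$$
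depends only on the history.

**Lemma 1.** *Suppose $\mathbb E_q\tilde R=o(T)$. Then $\mathbb P_q(A)\to1$. Moreover, there is $c_q>0$, independent of $T$ and of the design, such that $\hat S=\beta_0(\mathbb E_q[I1_A]+\sigma^2c_q)$ satisfies*
$$\mathbb E_q(\hat\beta-\beta)^2\ge\mathbb P_q(A)^2\,\frac{\sigma^2\beta_0}{\hat S},\qquad \mathbb E_q\tilde R\ge(1-O(\rho)-o(1))F_{\nu_0}(\hat S),\qquad \mathbb E_q[Z^21_A]\le\frac{4\hat S}{\sigma^2\beta_0}.$$

*Proof.* The first claim follows from the law of large numbers and $\tilde R\ge\beta\|X(\hat w-w)\|^2$. Set
$$c_q=\big(1+(\|w_0\|+\rho)^2\big)\int q\,\big(\|\nabla\log q\|^2+\|\nabla^2\log q\|\big)<\infty,$$
and let $G=\partial\log(q\mathcal L_\nu)=Z+\partial\log q$.

For a fixed history, $\xi$ is a constant vector and $q\mathcal L_\nu$ is a compactly supported $C^2$ function of $\nu$. Integrating by parts in $\nu$, and then integrating over histories in $A$, gives
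$$\mathbb E_q[fG1_A]=-\mathbb E_q[(\partial f)1_A]$$
for each of the following three choices of $f$.

With $f=G$, (5) gives
$$\mathbb E_q[G^21_A]\le\mathbb E_q[I1_A]/\sigma^2+c_q=\hat S/(\sigma^2\beta_0).$$
The bound on $Z$ follows from $Z^2\le2G^2+2(\partial\log q)^2$.

With $f=\hat\beta-\beta$ we have $\partial f=-1$. Cauchy–Schwarz gives the bound on the error.

With $f=Y^\top X\hat w/\|X\hat w\|$ we have $\partial f=-\|X\hat w\|$. On $A$, $\|X\hat w\|^2=(1+O(\rho))\bar V_{\nu_0}/\beta_0$. Cauchy–Schwarz gives
$$\mathbb E_q[\|Y\|^21_A]\ge(1-O(\rho))\,\mathbb P_q(A)^2\,\sigma^2\bar V_{\nu_0}/\hat S .$$
Substituting in (4),
$$\mathbb E_q\tilde R\ge(1-O(\rho)-o(1))F_{\nu_0}(\hat S)-\sigma^2\beta_0c_q.$$
The last term is negligible because $F_{\nu_0}\ge2S_*(\nu_0)\to\infty$. ∎

*Proof of Theorem 2.* Along a subsequence that violates (i), the regret is $O(\sqrt T)$ on $\mathcal U$, so Lemma 1 applies. Since $F_{\nu_0}\ge2S_*(\nu_0)$, a small enough $\rho$ gives a contradiction.

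For (ii), the condition $S\ge S_*(\nu_0)$ implies $F_{\nu_0}(S)\le2S$ and
$$F_{\nu_0}((1+u)S)-F_{\nu_0}(S)\ge \frac{Su^2}{1+u}\qquad(u>0).$$
So the regret bound in Lemma 1 and $\pi\in\Pi(S,\nu_0)$ imply that, for every $\eta>0$,
$$\hat S\le(1+\eta/2)S\quad\text{for all small }\rho\text{ and all }T\ge T_0(\eta,\rho).\tag{6}$$
The error bound in Lemma 1 now proves (ii). ∎

### 3.2. An optimal design

`RSD` regresses raw demand on the shock, so the level of demand acts as extra noise. It also fixes the shocks in advance, although their cost depends on the unknown $b$. Our design subtracts a demand forecast and stops the shocks according to their measured cost. The shocks are rare and point toward the middle of the price range, so they remain efficient at its endpoints.

The design uses a routine $\mathrm{Track}(J,\eta)$, where $J$ is a closed interval. Its state starts at $v=0$ and $\Sigma=\mathrm{Id}$.

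- Given a feature vector $\phi$, it projects $v$ onto $\{v':v'^\top\phi\in J\}$ in the norm $\|\cdot\|_\Sigma$ and outputs $v^\top\phi$.
- Given feedback $y$, it sets $\Sigma\leftarrow\Sigma+\phi\phi^\top$ and then $v\leftarrow v+\eta^{-1}\Sigma^{-1}\phi\,y$.

For a budget $S$, define
$$\Gamma=d\log(eT),\qquad\delta=\max\{(S/T)^{1/8},(\Gamma/S)^{1/2}\},\qquad\kappa=\delta^4(1-\delta^2),$$
$$n_0=\lceil\delta^2S\rceil,\qquad n_1=\lceil S/(\underline\beta\kappa)\rceil,\qquad\eta_0=\min\{1/4,\underline\beta/2\},\qquad p^\circ=(\underline p+\overline p)/2 .$$
Let $\mathrm{Proj}$ be the projection onto $[\underline\beta,\overline\beta]$.

> **Algorithm 1: Metered Shock Design (`MSD`)**
>
> **Stage 1.** For $n_0$ periods, post $\underline p$ or $\overline p$ by a fair coin. Set $\tilde\beta=\mathrm{Proj}\big(-\sum(p_t-p^\circ)D_t/\sum(p_t-p^\circ)^2\big)$.
>
> **Stage 2.** Restart the clock and set $L_0=0$. Start a price tracker $\mathrm{Track}([\underline p,\overline p],\eta_0)$ and a demand tracker $\mathrm{Track}([-\overline\beta\overline p,2\overline\beta\overline p],\eta_0)$. In period $t$:
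> 1. Give $x_t$ to the price tracker, which outputs $u_t$. Set $s_t=1$ if $u_t\le p^\circ$, and $s_t=-1$ otherwise.
> 2. Set $m_t=u_t+\delta^3s_t$. Give $(x_t,m_t)$ to the demand tracker, which outputs $f_t$.
> 3. Draw $B_t\sim\mathrm{Bernoulli}(\delta^2)$ and post $p_t=u_t+\delta s_tB_t$. Set $\Delta_t=p_t-m_t$.
> 4. Feed $D_t-\tilde\beta u_t$ to the price tracker and $D_t-f_t$ to the demand tracker.
> 5. Update the meter: $L_t=L_{t-1}+\Delta_t(f_t-D_t)$.
>
> Stop at the first time $\tau$ with $L_\tau\ge S$ or $\tau=n_1$. Output $\hat\beta=\mathrm{Proj}(S/(\kappa\tau))$.
>
> **Stage 3.** Start a new $\mathrm{Track}([\underline p,\overline p],\delta)$ with features $x_t$. Post its output $p_t$ and feed back $D_t-\hat\beta p_t$.

Below, $C$ and $\delta_0$ denote positive constants that depend only on $\sigma,\underline\beta,\overline\beta,\underline p,\overline p$. The value of $C$ may change between occurrences. For $\delta\le\delta_0$ we have
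$$1\le\Gamma\le\delta^2S,\qquad S\le\delta^8T,\qquad n_0+n_1\le CS/\delta^4\le C\delta^4T,\qquad V\ge T/C.\tag{7}$$
For small $\delta_0$, all prices are therefore feasible and the first two stages fit in the horizon. Note that $\delta\to0$ whenever $d\log T\ll S\ll T$. The design does not use $\sigma$.

**Theorem 3.** *If $\delta\le\delta_0$, then for every $\nu\in\Theta$ and every context sequence, `MSD` satisfies*
$$\text{(i)}\quad e_\nu^2\le(1+C\delta)\frac{\sigma^2\beta}{S},\qquad\qquad\text{(ii)}\quad\mathcal R_\nu\le(1+C\delta)\Big(S+\frac{\sigma^2V}{4\beta S}\Big).$$

The proof rests on three lemmas.

**Lemma 2.** *Run $\mathrm{Track}(J,\eta)$ for at most $T$ rounds, with $J$ of length at most $C$. Let the features be predictable, of dimension at most $d+1$, with entries bounded by $C$. Suppose $\|v^*\|^2\le Cd$ and $\phi_t^\top v^*\in J$ for all $t$. Let $r_t$ be the output minus $\phi_t^\top v^*$. Suppose the feedback is*
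$$y_t=-gr_t+a_t+\zeta_t,$$
*where $g\in[1/C,C]$ is fixed, $\eta\le g/4$, $|a_t|\le C$, and $\zeta_t$ is conditionally centered and $C$-sub-Gaussian. Then, for every $z>0$, with probability at least $1-2e^{-z}$,*
$$\sum r_t^2\le\Big(1+\frac{4\eta}g\Big)\sum\frac{a_t^2}{g^2}+\frac{C(\Gamma+z)}\eta .$$

*Proof.* Let $\Phi_t=\|v-v^*\|_\Sigma^2$ and $\gamma_t=\phi_t^\top\Sigma^{-1}\phi_t$, both evaluated after round $t$. Then $\gamma_t\in[0,1]$ is predictable, and $\sum\gamma_t\le\log\det\Sigma\le C\Gamma$. The projection does not increase the distance to $v^*$. Expanding the update therefore gives
$$\Phi_t\le\Phi_{t-1}+r_t^2+2r_ty_t/\eta+\gamma_ty_t^2/\eta^2 .$$
Sum over $t$, multiply by $\eta/2$, and use $r_ta_t\le gr_t^2/2+a_t^2/(2g)$:
$$\frac{g-\eta}2\sum r_t^2\le\sum\frac{a_t^2}{2g}+\sum r_t\zeta_t+\frac\eta2\|v^*\|^2+\frac1{2\eta}\sum\gamma_ty_t^2 .$$

By (1), $\sum r_t\zeta_t\le\frac\eta2\sum r_t^2+Cz/\eta$ except with probability $e^{-z}$.

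For the last term, $y_t^2\le C+2\zeta_t^2$. Sub-Gaussianity and Jensen's inequality give $\mathbb E[e^{\gamma_t\zeta_t^2/C}\mid\text{past}]\le e^{\gamma_t}$. Markov's inequality for the resulting supermartingale gives $\sum\gamma_t\zeta_t^2\le C(\Gamma+z)$ except with probability $e^{-z}$.

Thus $(g/2-\eta)\sum r_t^2\le\sum a_t^2/(2g)+C(\Gamma+z)/\eta$, which implies the claim. ∎

Put
$$\Lambda=\frac{2\beta S}{\sigma^2},\qquad\hat\ell=\Big(\frac{\hat\beta-\beta}{\hat\beta+\beta}\Big)^2,\qquad K_\tau=\beta\delta^2\sum_{t\le\tau}B_t .$$
Here $K_\tau$ is the cost of the shocks. If the meter were a Brownian motion with drift, $S(\hat\beta-\beta)^2/(\sigma^2\hat\beta)$ would be exactly $\chi^2_1$ before truncation (Shuster, 1968). The next lemma shows that its tail exponent survives in our setting.

**Lemma 3.** *For every $z\ge1$, with probability at least $1-Ce^{-z}$,*
$$\frac{\hat\ell}{1-\hat\ell}=\frac{(\hat\beta-\beta)^2}{4\beta\hat\beta}\le(1+C\delta)\frac z\Lambda\qquad\text{and}\qquad K_\tau\le(1+C\delta)S+\frac{Cz}\delta .$$

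*Proof.* For the analysis, let Stage 2 continue for all $n_1$ periods. This changes nothing up to $\tau$. The shock $\Delta_t=\delta s_t(B_t-\delta^2)$ is conditionally centered with variance $\kappa$, and $|\Delta_t|\le\delta$.

Let $r_t=f_t-(\theta^\top x_t-\beta m_t)$, which is predictable. The demand tracker receives $-r_t-\beta\Delta_t+\varepsilon_t$. Lemma 2 with $v^*=(\theta,-\beta)$, $g=1$ and $a_t=0$ gives
$$\sum_{t\le n_1}r_t^2\le C(\Gamma+z)\quad\text{with probability at least }1-2e^{-z}.\tag{8}$$
With $Q_t=\sum_{i\le t}\Delta_i^2$, the meter decomposes as
$$L_t=\beta\kappa t+N_t+U_t,\qquad N_t=-\sum_{i\le t}\Delta_i\varepsilon_i,\qquad U_t=\beta(Q_t-\kappa t)+\sum_{i\le t}\Delta_ir_i .$$
Moreover, $Q_t-\kappa t=(1-2\delta^2)W_t$, where $W_t=\delta^2\sum_{i\le t}(B_i-\delta^2)$.

Freedman's (1975) inequality states that a martingale with increments bounded by $c$ and predictable variance at most $v$ stays within $\sqrt{2vz}+cz$ of zero with probability at least $1-2e^{-z}$. For $W$ we may take $c=\delta^2$ and $v=\delta^6n_1\le C\delta^2S$. With that probability,
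$$\max_t|W_t|\le C(\delta\sqrt{Sz}+\delta^2z).\tag{9}$$

The first claim is trivial for $z\ge\overline\beta^2S/(2\sigma^2\underline\beta)$, so assume $z\le CS$. By (1), (8) and (9), outside an event of probability $Ce^{-z}$,
$$\max_t\big(|Q_t-\kappa t|+|U_t|\big)\le C\delta\sqrt{Sz}.\tag{10}$$

Let $z'=(1+C_1\delta)z$, with $C_1$ chosen below. Let $\beta_-<\beta<\beta_+$ be the two roots $\beta'$ of $S(\beta'-\beta)^2=2\sigma^2z'\beta'$. Both are positive. With $H_\pm=S/\beta_\pm$, we have $|S-\beta H_\pm|=\sqrt{2\sigma^2z'H_\pm}$.

- If $\hat\beta>\beta_+$, then $\kappa\tau<H_+<\kappa n_1$. Hence $L_\tau\ge S$, and $N_\tau\ge S-\beta H_+-|U_\tau|$.
- If $\hat\beta<\beta_-$, then $t=\lfloor H_-/\kappa\rfloor<\tau$. Hence $L_t<S$, and $-N_t\ge\beta H_--S-\beta\kappa-|U_t|$.

In either case the relevant root lies in $[\underline\beta,\overline\beta]$, so $H_\pm$ is of order $S$. On the event (10) there is then a time $t$ with
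$$\pm N_t\ge(1-C\delta)\sqrt{2\sigma^2z'H_\pm},\qquad Q_t\le(1+C\delta)H_\pm ,$$
where $C$ does not depend on $C_1$. Given the past and $B_t$, the increment of $N_t$ is $\sigma^2\Delta_t^2$-sub-Gaussian. By (1), each of these two events has probability at most $\exp(-z'(1-C\delta)^2/(1+C\delta))$. This is at most $e^{-z}$ for suitable $C_1$ and $\delta_0$. Otherwise $\hat\beta\in[\beta_-,\beta_+]$, which is the first claim.

For the second claim, let $z\ge1$ be arbitrary. We always have $\kappa\tau\le S/\hat\beta+\kappa$, so the first claim gives $\beta\kappa\tau\le S+C\sqrt{Sz}$. Now use $K_\tau=\beta\kappa\tau/(1-\delta^2)+\beta W_\tau$, the bound (9), and $\sqrt{Sz}\le\delta S+z/\delta$. ∎

**Lemma 4.** *For every $z\ge1$, with probability at least $1-Ce^{-z}$:*

*(a) the pseudo-regret of Stages 1 and 2 is at most $(1+\delta)K_\tau+C\delta S+Cz/\delta^7$;*

*(b) the pseudo-regret of Stage 3 is at most $(1+C\delta)\hat\ell V+C\delta S+Cz/\delta$.*

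*Proof.* Stage 1 costs at most $Cn_0\le C\delta^2S$. Before projection, $\tilde\beta-\beta$ is an average of $n_0$ independent, centered, $C$-sub-Gaussian terms. Hence $(\tilde\beta-\beta)^2\le Cz/n_0$ except with probability $2e^{-z}$.

In Stage 2, since $\theta^\top x_t=2\beta p_t^*$, the price tracker receives
$$-(\beta+\tilde\beta)(u_t-p_t^*)+\big[(\beta-\tilde\beta)p_t^*-\beta\delta^3s_t\big]+\big[\varepsilon_t-\beta\Delta_t\big].$$
Apply Lemma 2 conditionally on Stage 1, with $v^*=w$ and the two brackets as $a_t$ and $\zeta_t$. With (7), this gives
$$\sum(u_t-p_t^*)^2\le C\big(n_1z/n_0+n_1\delta^6+\Gamma+z\big)\le C(z/\delta^6+\delta^2S).$$
Part (a) follows from $(p_t-p_t^*)^2\le(1+\delta)\delta^2B_t+(1+1/\delta)(u_t-p_t^*)^2$.

In Stage 3 the feedback is $-(\beta+\hat\beta)(p_t-p_t^*)+(\beta-\hat\beta)p_t^*+\varepsilon_t$. Apply Lemma 2 conditionally on the first two stages, with $g=\beta+\hat\beta$ and $\eta=\delta$. Since $\beta\sum a_t^2/g^2\le\hat\ell V$ and $\Gamma/\delta\le\delta S$, we obtain (b). ∎

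*Proof of Theorem 3.* Let $\Psi=S-\beta\kappa\tau$. If $\Psi>0$, then $\tau<n_1$, so $L_\tau\ge S$ and $\Psi\le N_\tau+U_\tau$. If $\Psi\le0$, then $L_{\tau-1}<S$ gives $-\Psi\le L_\tau-L_{\tau-1}-N_\tau-U_\tau$. Hence
$$|\Psi|\le|N_\tau|+|U_\tau|+\max_t|L_t-L_{t-1}| .$$
By optional stopping and (8),
$$\mathbb EN_\tau^2\le\sigma^2\kappa\,\mathbb E\tau,\qquad\mathbb EU_\tau^2\le C(\delta^6n_1+\delta^2\Gamma)\le C\delta^2S .$$
The increments of $L$ are at most $\delta(C+|\varepsilon_t|)$ in absolute value, so their maximum has second moment at most $C\delta^2\log(eT)\le C\delta^2S$. Writing $\|\cdot\|_2$ for the $L^2$ norm,
$$\|\Psi\|_2\le\sigma\sqrt{\kappa\,\mathbb E\tau}+C\delta\sqrt S .$$
Since $\kappa\tau\le CS$, this first gives $\|\Psi\|_2\le C\sqrt S$. Because $S^{-1/2}\le\delta$, it follows that $\beta\kappa\,\mathbb E\tau\le(1+C\delta)S$. Substituting back gives $\|\Psi\|_2\le(1+C\delta)\sigma\sqrt{S/\beta}$.

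The number $S/\hat\beta$ is the projection of $\kappa\tau$ onto an interval that contains $S/\beta$. Therefore $|\hat\beta-\beta|/\hat\beta\le|\Psi|/S$, and
$$|\hat\beta-\beta|\le\beta|\Psi|/S+(\hat\beta-\beta)^2/\underline\beta .$$
Lemma 3 gives $\|(\hat\beta-\beta)^2\|_2\le C/S\le C\delta/\sqrt S$. This proves (i).

Next, $\hat\ell^{1/2}\le|\hat\beta-\beta|/(2\beta)+C(\hat\beta-\beta)^2$, so $\mathbb E\hat\ell\le(1+C\delta)\sigma^2/(4\beta S)$. Wald's identity gives $\mathbb EK_\tau=\beta\delta^4\,\mathbb E\tau\le(1+C\delta)S$. Integrating Lemma 4 over $z$ yields (ii) with an extra term $C/\delta^7$. By (7), that term is at most $C\delta V/S$. ∎

**Corollary 1.** *(a) The minimax product of error and regret is*
$$\inf_{\pi,\hat\beta}\ \sup_{\mathcal E_0}\ e_\nu^2\,\mathcal R_\nu=(1+o(1))\,\sigma^2\max_\Theta|b| .$$
*(b) Let $\nu_0$ be interior and $S_*(\nu_0)\le S=o(T)$. Then `MSD` belongs to $\Pi(S,\nu_0)$ and attains the smallest local error in that class, $\sigma^2\beta_0/S$. The choice $S=S_*(\nu_0)$ attains the local minimax regret $\sigma\sqrt{T\,w_0^\top Mw_0}$.*

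*Proof.* For (a), apply Theorem 3 with $S=T^{3/4}$, and apply Theorem 1 near a maximizer of $|b|$. The interior of $\Theta$ is dense by convexity. Part (b) combines Theorems 2 and 3. ∎

## 4. Between Expected Revenue Management and Tail Risk Control

### 4.1. Tail risk of `MSD`

**Theorem 4.** *Let $\delta\le\delta_0$ and $1\le z\le\delta^2T$. For every $\nu\in\Theta$ and every context sequence, with probability at least $1-Ce^{-z}$, `MSD` satisfies*
$$\max\{R,\tilde R\}\le(1+C\delta)\Big(S+\frac{z}{z+2|b|S/\sigma^2}\,V\Big).$$

*Proof.* Work on the events of Lemmas 3 and 4, and put $E=Vz/(z+\Lambda)$. Lemma 3 gives $\hat\ell V\le(1+C\delta)E$.

If $z\le S$, then $E\ge zT/(CS)$, so (7) gives $z/\delta^7\le C\delta E$. The two lemmas then yield $\tilde R\le(1+C\delta)(S+E)$.

If $S<z\le\delta^2T$, then $E\ge T/C$, so $z/\delta\le C\delta E$. Stages 1 and 2 cost at most $C(n_0+n_1)\le C\delta E$ deterministically. Lemma 4(b) gives the same bound on $\tilde R$.

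In both cases, (2) with $\eta=\delta$ transfers the bound to $R$. ∎

For $c>0$, take $S=T^{1-2\alpha}$ and let $z$ be a sufficiently small multiple of $S$. Then
$$\sup_{\mathcal E_0}\mathbb P(R\ge cT)=\exp(-\Omega(T^{1-2\alpha})).$$
This closes the $\log\log T$ gap between Theorems 3 and 4 of SW.

To state the exact exponent, fix an instance $\nu_1$ and consider thresholds $y=y_T$ with
$$y\ge2S,\qquad Sy/T\to\infty,\qquad y/\bar V_{\nu_1}\to\ell\in[0,1).\tag{11}$$
Define
$$z_*=\frac{2\beta_1S}{\sigma^2}\cdot\frac{y-S}{\bar V_{\nu_1}-(y-S)} .$$
This is of order $Sy/T$, so the middle condition in (11) says that $z_*\to\infty$.

**Corollary 2.** *If $\log T\ll S\ll T$ and (11) holds, then `MSD` satisfies*
$$\lim_{\rho\downarrow0}\ \liminf_{T\to\infty}\ -\frac1{z_*}\log\sup_{\|\nu-\nu_1\|\le\rho}\mathbb P_\nu(R\ge y)\ \ge\ 1 .$$

*Proof.* By Hoeffding's inequality, $V\le(1+O(\rho))\bar V_{\nu_1}$ except with probability $e^{-\Omega(\rho^2T)}$. This is negligible because $z_*=O(S)=o(T)$. Apply Theorem 4 with $z=(1-\eta)z_*$. At $\nu_1$ we have $\bar V_{\nu_1}z_*/(z_*+\Lambda)=y-S$, so the resulting bound on $R$ is at most
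$$(1+C\delta)\Big(S+(1+O(\rho))\big(1-\eta(1-\ell)+o(1)\big)(y-S)\Big).$$
Since $y-S\ge y/2$, this is less than $y$ for small $\rho$ and large $T$. Let $\eta\downarrow0$. ∎

### 4.2. Between causal inference and tail risk control

SW observed that the tail of `RSD` is driven by the error in $b$. Lemma 4(b) quantifies this for `MSD`. Acting on the estimate $\hat b$ forfeits, to first order, at most the fraction $((\hat b-b)/(\hat b+b))^2$ of the clairvoyant revenue. The error in $\theta$ contributes only lower-order terms.

Let $e_*^2=\sigma^2|b|/S$ be the optimal error from Corollary 1. For $\ell>0$, the exponent becomes
$$z_*=(1+o(1))\,\frac{2b^2}{e_*^2}\cdot\frac{\ell}{1-\ell}.$$
It depends only on the relative precision of the causal estimate and on the ratio of revenue lost to revenue kept.

### 4.3. A lower bound

For $\mu=\pm\sqrt\ell$, call
$$\nu_0=\Big(\frac{1-\mu}{1+\mu}\,\beta_1,\ (1-\mu)\,\theta_1\Big)$$
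a *decoy* for $\nu_1$. Its optimal prices are $1+\mu$ times those of $\nu_1$. At those prices the two markets have the same mean demand, and $\nu_1$ loses the fraction $\ell$ of its revenue. For $\ell=0$ the decoy is $\nu_1$ itself. For small $\ell$, both decoys of an interior point are interior.

**Theorem 5.** *Assume (11). Suppose that $\nu_1$ and one of its decoys $\nu_0$ are interior points of $\Theta$, and that $S_*(\nu_0)\le S=o(T)$. Then for every $\pi\in\Pi(S,\nu_0)$ and every neighborhood $\mathcal U$ of $\nu_1$,*
$$\sup_{\nu\in\mathcal U}\mathbb P_\nu(R\ge y)\ge\exp\big(-(1+o(1))z_*\big).$$

*Proof.* We may take $\mathcal U$ to be a ball inside $\Theta$. Fix a small $\eta>0$, and then a sufficiently small $\rho$. Use the prior $q$ around $\nu_0$ from Section 3.1.

**Step 1: a typical event.** By (6), $\mathbb E_q[\beta_0I1_A]\le(1+\eta/2)S$. By Lemma 1 and (4), both $\mathbb E_q[Z^21_A]$ and $\mathbb E_q\|Y\|^2$ are $O(S)$. Markov's inequality shows that, for a large constant $K=K(\eta)$ and all large $T$, the event
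$$\mathcal G=A\cap\{\beta_0I\le(1+\eta)S,\ \ Z^2\le KS,\ \ \|Y\|^2\le KS\}$$
has $\mathbb P_q(\mathcal G)\ge\eta/8$.

**Step 2: a history-dependent change of measure.** Let $h$ be a real function of the history, and put $\nu'=\nu+h\xi$. By (4) and (5), the likelihood and the pseudo-regret of the same history under $\nu'$ satisfy
$$\frac{\mathcal L_{\nu'}}{\mathcal L_\nu}=\exp\Big(hZ-\frac{h^2I}{2\sigma^2}\Big),\qquad\tilde R_{\nu'}=(\beta+h)I+\frac{\|Y-hX\hat w\|^2}{4(\beta+h)}.\tag{12}$$
Steps 3 and 4 construct $h$ and an event $\mathcal G'\subset\mathcal G$, with $\mathbb P_q(\mathcal G')\ge\eta/16$, on which
$$\nu'\in\mathcal U,\qquad\tilde R_{\nu'}\ge(1+\eta)y,\qquad\frac{h^2I}{2\sigma^2}\le(1+O(\eta))z_*,\qquad h^2=O(y/T).\tag{13}$$
On that event, $|hZ|=O(\sqrt{KSy/T})=o(z_*)$.

For each fixed history, $\nu\mapsto\nu'$ is a translation and so preserves Lebesgue measure. By Fubini's theorem,
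$$\int_{\mathcal U}\mathbb P_{\nu'}\big(\tilde R\ge(1+\eta)y\big)\,d\nu'\ \ge\ \frac1{\|q\|_\infty}\mathbb E_q\Big[1_{\mathcal G'}\frac{\mathcal L_{\nu'}}{\mathcal L_\nu}\Big]\ \ge\ e^{-(1+O(\eta))z_*}$$
for large $T$. The volume of $\mathcal U$ is fixed, so a bound of the same form holds for the supremum over $\mathcal U$.

By (2), applied with $\eta/4$, the event $\{\tilde R\ge(1+\eta)y,\ R<y\}$ has probability at most $2\exp(-\underline\beta\eta^2y/(4\sigma^2))$. This is negligible, since $y/z_*$ is of order $T/S\to\infty$. Letting $\eta\downarrow0$ proves the theorem, given (13).

**Step 3: the case $\ell>0$.** Put $h_0=\beta_1-\beta_0=2\mu\beta_1/(1+\mu)$. Using $w_0=(1+\mu)w_1$, direct calculation gives
$$\nu_0+h_0(1,w_0)=\nu_1,\qquad\frac{Th_0^2\,w_0^\top Mw_0}{4\beta_1}=\ell\,\bar V_{\nu_1},\qquad\frac{h_0^2}{\beta_0}=\frac{4\beta_1\ell}{1-\ell}.$$
Take $h=(1+2\eta)h_0$ and $\mathcal G'=\mathcal G$. By the first identity, $\nu'$ lies within $O(\eta+\rho)$ of $\nu_1$.

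On $\mathcal G$ we have $\|Y\|=o(\sqrt T)$. Also $\beta_0+h\le(1+2\eta)\beta_1$. So (12) and the second identity give
$$\tilde R_{\nu'}\ge(1-O(\rho)-o(1))(1+2\eta)\,\ell\,\bar V_{\nu_1}\ge(1+\eta)y .$$
The third identity and $\beta_0I\le(1+\eta)S$ give the third condition in (13). The fourth holds because $y$ is of order $T$.

**Step 4: the case $\ell=0$.** Now $\nu_0=\nu_1$. Write $\iota=\beta_0I$ and $\bar V=\bar V_{\nu_0}$. When $\iota\le(1+\eta)S$, define
$$h_\pm=\pm2\beta_0\sqrt{\big((1+2\eta)y-\iota\big)/\bar V},$$
and otherwise set $h_\pm=0$. At every point of $\mathcal G$, at least one sign satisfies $\|Y-h_\pm X\hat w\|^2\ge h_\pm^2\|X\hat w\|^2$. One fixed sign therefore does so on an event $\mathcal G'\subset\mathcal G$ of probability at least $\eta/16$. Let $h$ have that sign.

Then $h^2=O(y/T)=o(1)$, so $\nu'\in\mathcal U$. By (12),
$$\tilde R_{\nu'}\ge(1-O(\rho)-o(1))\Big(\iota+\frac{h^2\bar V}{4\beta_0^2}\Big)=(1-O(\rho)-o(1))(1+2\eta)y\ge(1+\eta)y .$$
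Finally,
$$\frac{h^2I}{2\sigma^2}=\frac{2\beta_0}{\sigma^2\bar V}\,\iota\,\big((1+2\eta)y-\iota\big).$$
Because $y\ge2S$, the right side is increasing in $\iota$ on $[0,(1+\eta)S]$. At the right endpoint it is at most
$$(1+\eta)(1+4\eta)\,\frac{2\beta_0S(y-S)}{\sigma^2\bar V}\le(1+O(\eta))z_* .$$
This proves (13). ∎

Combining Theorem 5 with Corollaries 1 and 2 answers the questions of Section 1.

**Corollary 3.** *Under the hypotheses of Theorem 5, $z_*$ is the optimal local tail exponent at $\nu_1$ within $\Pi(S,\nu_0)$, and `MSD` attains it. If $\sqrt T\ll S\ll T$, the single design `MSD` has expected regret at most $(1+o(1))S$ on all of $\mathcal E_0$. Among designs with this property, it has the optimal local error at every interior instance, and the optimal local tail exponent at every threshold (11) that has an interior decoy.*

## 5. Discussion

**Nonparametric context effects.** SW ask whether $b$ remains the main source of risk when $\theta^\top x$ is replaced by a nonparametric function $f(x)$. In Theorems 3 and 4, the dimension enters only through the bounds on $\|v^*\|^2$ and $\log\det\Sigma$ in Lemma 2. Both theorems therefore hold for $f$ in a reproducing kernel Hilbert space, provided the optimal prices stay in range. One takes $\Gamma$ to be a known bound on
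$$\log(eT)+\|f\|^2+\log\det(\mathrm{Id}+\mathbf K),$$
where $\mathbf K$ is the Gram matrix of the contexts. The extra coordinate $m_t$ adds at most $\log(1+\overline p^2T)$ to the log-determinant. As long as $\Gamma=o(S)$, learning $f$ changes none of the three leading terms.

**Unknown horizon.** Unlike `RSD`, our design uses $T$. To avoid this, restart it on epochs of length $T_k=2^k$ with $S_k=T_k^{1-2\alpha}$, pricing arbitrarily in the finitely many epochs with $\delta>\delta_0$. By Theorem 4, the pseudo-regret of epoch $k$ is at most $C(S_k+zT_k/S_k)$ except with probability $Ce^{-z}$. For $z\ge S_k$ this is trivial. Use level $z+j$ in the $j$-th epoch from the end, sum, and apply (2). This gives
$$R=O(T^{1-2\alpha}+zT^{2\alpha})$$
with probability at least $1-Ce^{-z}$. The last completed epoch supplies an estimator with error $O(T^{2\alpha-1})$. The rates of SW thus hold at every horizon without the factor $\log\log T$. We do not determine the exact constants for an unknown horizon.

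**Limitations.** If neither decoy is interior to $\Theta$, Theorem 4 still holds, but we do not claim that it is tight. The budget $S_*(\nu_0)$ that minimizes regret depends on the instance and on $\sigma$. Finally, $\delta$ tends to zero slowly, and we have not optimized it.

## 6. Conclusion

Under linear demand, one budget $S$ determines the best causal error, the expected regret and the best tail exponent of a pricing experiment, each by an explicit formula. The lower bounds come from moving the parameter in a direction chosen by the realized prices. The upper bounds come from stopping the price shocks when their measured cost reaches $S$. At a fixed expected regret, accuracy and safety do not conflict, even in the leading constants.
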